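\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\renewcommand{\P}{\mathsf P}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Short proofs for the extended method of pivoting the CDF \\ and its application to the exponential mean \\ under type-I censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence interval obtained by pivoting a cumulative distribution function (CDF) has as endpoints the roots of two equations. Balakrishnan, Cramer and Iliopoulos (2014) showed that these roots need not exist for the exponential mean under type-I censoring, by finding the limits of the conditional CDF of the maximum likelihood estimator at both ends of the parameter space. They also extended the method so that it stays exact without the roots. We give short, self-contained proofs of both theorems. In particular, we obtain the limits without the exact distribution of the estimator and without any asymptotic expansion. A union bound compares the estimator directly with a sum of uniform random variables. The same inequality gives a rate of convergence and covers hybrid type-I censoring.
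\end{abstract}

\section{Introduction}

Since Clopper and Pearson (1934), a usual route to an exact confidence interval for a real parameter $\theta$ has been to invert the CDF $F(y;\theta)$ of a statistic $Y$; see Casella and Berger (2002, Sec.~9.2.3). One splits the error probability as $\alpha=\alpha_1+\alpha_2$ and solves $F(Y;\theta)=1-\alpha_1$ and $F(Y;\theta)=\alpha_2$ for $\theta$. This presupposes that $F$ is monotone in $\theta$, and also that the two equations have roots.

Barlow et al.~(1968) used this recipe in the following life-test. The lifetimes $X_1,\ldots,X_n$ are independent and exponential with mean $\theta>0$, and observation stops at a fixed time $T>0$ (type-I censoring). Write $D$ for the number of $X_i$ not exceeding $T$. On the event $\{D\geqslant 1\}$, the maximum likelihood estimator (MLE) of $\theta$ is
\[
\hat\theta=\frac1D\sum_{i=1}^n\min\{X_i,T\}.
\]
Bartholomew (1963) expressed its conditional CDF as a signed mixture of shifted gamma CDFs. Monotonicity in $\theta$ was proved by Balakrishnan et al.~(2002); see also Balakrishnan and Iliopoulos (2009).

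Balakrishnan, Cramer and Iliopoulos (2014), hereafter BCI, discovered that the roots may nevertheless fail to exist. Their paper rests on two theorems. The first says that the interval remains exact if a missing root is replaced by the appropriate endpoint of the parameter space. They prove it by dividing the range of $Y$ into three sets and conditioning on each. The second gives the limits of the CDF of $\hat\theta$, conditional on $D\geqslant d$, as $\theta\downarrow0$ and $\theta\uparrow\infty$. Its proof starts from an extension of Bartholomew's formula obtained by moment generating functions. It then expands the gamma CDFs in Poisson series, takes limits term by term, and evaluates an alternating sum as a Stirling number.

We prove both theorems in full. For the first, we observe that the textbook argument by the probability integral transform needs no conditioning. No new principle is involved here: Shao (2003, Theorem 7.1), for example, defines the endpoints by a supremum and an infimum and obtains coverage at least $1-\alpha$. Our main contribution is the proof of the second theorem, where one elementary inequality (Lemma \ref{minor}) replaces the exact distribution and its asymptotic analysis. The limit law is that of a shifted and scaled sum of uniform variables, whose CDF is classical (Irwin, 1927; Hall, 1927). A link with such sums is implicit in the B-spline and volume representations of exact densities due to Cramer and Balakrishnan (2013) and G\'orny and Cramer (2019), but we do not need those representations.

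Sections \ref{pivot} and \ref{typeI} contain the two proofs, with the theorems numbered as in BCI. Section \ref{hybrid} treats hybrid censoring, and Section \ref{discussion} closes with a consequence for the width of confidence intervals.

\section{Exactness of the extended pivoting method}
\label{pivot}

Let $\Theta$ be an interval of any type, with endpoints $-\infty\leqslant\underline\theta<\overline\theta\leqslant\infty$. Suppose that $F(y;\theta)$ is continuous in each argument and nonincreasing in $\theta$. Denote its limits at the ends of $\Theta$ by $F(y;\underline\theta)$ and $F(y;\overline\theta)$. For $\alpha\in(0,1)$, put
\begin{equation}\label{star}
\theta^*(\alpha,y)=\begin{cases}
\underline\theta, & \text{if } F(y;\underline\theta)\leqslant\alpha,\\
\text{the least root of } F(y;\cdot)=\alpha, & \text{if } F(y;\overline\theta)<\alpha<F(y;\underline\theta),\\
\overline\theta, & \text{otherwise}.
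\end{cases}
\end{equation}
In the second case the root is interior to $\Theta$, and in the third $F(y;\overline\theta)\geqslant\alpha$. When the monotonicity is strict, this is the definition of BCI. We shall not need strictness.

\begin{lemma}\label{onesided}
If $\alpha\in(0,1)$ and $\underline\theta<\theta<\overline\theta$, then
\[
\P_\theta\{\theta^*(\alpha,Y)\leqslant\theta\}=\alpha,\qquad
\P_\theta\{\theta^*(\alpha,Y)\geqslant\theta\}=1-\alpha.
\]
\end{lemma}
\begin{proof}
Write $\theta^*=\theta^*(\alpha,Y)$. If $\theta^*\leqslant\theta$, one of the first two cases of \eqref{star} applies, so $F(Y;\theta)\leqslant F(Y;\theta^*)\leqslant\alpha$. If $\theta^*\geqslant\theta$, one of the last two applies, so $F(Y;\theta)\geqslant F(Y;\theta^*)\geqslant\alpha$. Since $F(Y;\theta)$ is uniform on $(0,1)$, the two probabilities are at most $\alpha$ and $1-\alpha$. Their sum is at least $1$, so both bounds are attained.
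\end{proof}

\begin{theorem}[BCI]\label{exact}
Let $\alpha_1,\alpha_2>0$ and $\alpha=\alpha_1+\alpha_2<1$. The interval
\[
I^*(Y)=[\theta^*(1-\alpha_1,Y),\,\theta^*(\alpha_2,Y)]
\]
has exact confidence level $1-\alpha$. More precisely, its coverage probability is $1-\alpha$ at every interior point of $\Theta$. It is $1-\alpha_1$ at $\underline\theta$ and $1-\alpha_2$ at $\overline\theta$, if these points belong to $\Theta$.
\end{theorem}
\begin{proof}
By \eqref{star}, $\theta^*$ is nonincreasing in its first argument, so the endpoints of $I^*(Y)$ are in the right order. Hence $\theta$ is missed on the union of the disjoint events $\{\theta^*(1-\alpha_1,Y)>\theta\}$ and $\{\theta^*(\alpha_2,Y)<\theta\}$. For interior $\theta$, these have probabilities $\alpha_1$ and $\alpha_2$ by Lemma \ref{onesided}.

For $\theta=\underline\theta\in\Theta$, the second event is empty and the first is $\{F(Y;\theta)>1-\alpha_1\}$. For $\theta=\overline\theta\in\Theta$, the first is empty and the second lies between $\{F(Y;\theta)<\alpha_2\}$ and $\{F(Y;\theta)\leqslant\alpha_2\}$. The uniformity of $F(Y;\theta)$ gives the stated values.
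\end{proof}

\section{The exponential mean under type-I censoring}
\label{typeI}

Return to the life-test of the Introduction. Fix an integer $d$ with $1\leqslant d\leqslant n$ and set $F(y;\theta|D\geqslant d)=\P_\theta(\hat\theta\leqslant y\,|\,D\geqslant d)$. Let $U_1,\ldots,U_d$ be independent and uniform on $(0,1)$, and define
\[
Z=\frac Td\,(n-d+U_1+\cdots+U_d).
\]
This is the value that the MLE would take if exactly $d$ items failed, at times $TU_1,\ldots,TU_d$. Throughout, $\lambda=T/\theta$ and $a_+=\max\{a,0\}$.

\begin{lemma}\label{minor}
For every $\theta>0$ and every Borel set $B$,
\[
\P_\theta(\hat\theta\in B,\,D=d\,|\,D\geqslant d)\geqslant e^{-n\lambda}\,\P(Z\in B).
\]
\end{lemma}
\begin{proof}
Each item fails by time $T$ with probability $1-e^{-\lambda}\leqslant\lambda$. A union bound over the sets of $d$ items thus gives $\P_\theta(D\geqslant d)\leqslant\binom nd\lambda^d$. If exactly $d$ items fail, at times $Tu_1,\ldots,Tu_d$, then $\hat\theta=Tw/d$ with $w=n-d+u_1+\cdots+u_d\leqslant n$. Therefore
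\begin{equation}\label{integral}
\P_\theta(\hat\theta\in B,\,D=d)=\binom nd\lambda^d\int_{[0,1]^d}I(Tw/d\in B)\,e^{-\lambda w}\,{\rm d}u_1\cdots{\rm d}u_d,
\end{equation}
which is at least $\binom nd\lambda^de^{-n\lambda}\P(Z\in B)$. Divide by $\P_\theta(D\geqslant d)$.
\end{proof}

\begin{theorem}[BCI]\label{limits}
Let $1\leqslant d\leqslant n$.
\begin{enumerate}
\item[(a)] For each $y>0$, $F(y;\theta|D\geqslant d)\to1$ as $\theta\downarrow0$.
\item[(b)] For each $y$, $F(y;\theta|D\geqslant d)\to H(y):=\P(Z\leqslant y)$ as $\theta\uparrow\infty$. Here $H(y)=0$ for $y\leqslant(n-d)T/d$, and
\begin{equation}\label{H}
H(y)=\sum_{\nu=0}^{d-1}\frac{(-1)^\nu\{dy-(n-d+\nu)T\}_+^d}{\nu!\,(d-\nu)!\,T^d},
\qquad \frac{(n-d)T}{d}<y\leqslant\frac{nT}{d}.
\end{equation}
\item[(c)] Every number in $(0,1)$ equals $H(y)$ for some $y\in((n-d)T/d,\,nT/d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If all lifetimes are at most $\min\{y,T\}$, then $D=n$ and $\hat\theta\leqslant y$. Hence $F(y;\theta|D\geqslant d)\geqslant(1-e^{-\min\{y,T\}/\theta})^n$, which tends to $1$.

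(b) Lemma \ref{minor}, applied to $(-\infty,y]$ and to its complement, gives
\begin{equation}\label{sandwich}
e^{-n\lambda}H(y)\leqslant F(y;\theta|D\geqslant d)\leqslant1-e^{-n\lambda}\{1-H(y)\}.
\end{equation}
Both bounds tend to $H(y)$ as $\theta\uparrow\infty$.

Formula \eqref{H} is the Irwin--Hall formula, and we include its standard derivation. With $s=dy/T-(n-d)$, $H(y)$ is the volume of the part of the simplex $\{u\in[0,\infty)^d:\sum u_i\leqslant s\}$ where no coordinate exceeds $1$. The part where $\nu$ prescribed coordinates exceed $1$ has volume $(s-\nu)_+^d/d!$, as one sees by subtracting $1$ from each of them. By inclusion--exclusion,
\[
H(y)=\sum_{\nu=0}^d(-1)^\nu\binom d\nu\frac{(s-\nu)_+^d}{d!}.
\]
For $s\leqslant0$ all terms vanish. For $0<s\leqslant d$ the last one does, which leaves \eqref{H}.

(c) The variable $Z$ has a density and lies between $(n-d)T/d$ and $nT/d$. So $H$ passes continuously from $0$ to $1$ on this interval.
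\end{proof}

The consequences that BCI draw for $d=1$ can now be obtained with explicit formulas.

\begin{corollary}\label{range}
For $u\in(0,1)$,
\begin{equation}\label{tail}
1-F((n-1+u)T;\theta|D\geqslant1)=\frac{n(e^{(1-u)\lambda}-1)}{e^{n\lambda}-1},
\end{equation}
and $\theta\mapsto F((n-1+u)T;\theta|D\geqslant1)$ maps $(0,\infty)$ onto $(u,1)$.
\end{corollary}
\begin{proof}
If $D\geqslant2$, then $n\geqslant 2$ and $\hat\theta\leqslant nT/2\leqslant(n-1)T$. So $\hat\theta>(n-1+u)T$ means that exactly one item fails and that it does so after time $uT$. This has probability $ne^{-(n-1)\lambda}(e^{-u\lambda}-e^{-\lambda})$, and division by $1-e^{-n\lambda}$ gives \eqref{tail}. The right side of \eqref{tail} is continuous and positive. It is less than $1-u$ because $(e^x-1)/x$ is strictly increasing. By Theorem \ref{limits}, its limits at the two ends are $0$ and $1-u$.
\end{proof}

To apply Theorem \ref{exact} to $\hat\theta$, we use the known fact that $F(y;\theta|D\geqslant1)$ is nonincreasing in $\theta$ for every $y$ (Balakrishnan et al., 2002; Balakrishnan and Iliopoulos, 2009). None of the proofs above depends on this fact. Continuity in $y$ and in $\theta$ follows by summing \eqref{integral} over $d$.

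\begin{corollary}
Conditionally on $D\geqslant1$, let $p_\infty$ be the probability that the upper endpoint of $I^*(\hat\theta)$ is infinite, and $p_\varnothing$ the probability that both endpoints are. Then
\[
p_\infty=\frac{n(e^{(1-\alpha_2)\lambda}-1)}{e^{n\lambda}-1}\in(0,1-\alpha_2),\qquad
p_\varnothing=\frac{n(e^{\alpha_1\lambda}-1)}{e^{n\lambda}-1}\in(0,\alpha_1).
\]
\end{corollary}
\begin{proof}
By \eqref{star} and Theorem \ref{limits}, $\theta^*(u,y)=\infty$ if and only if $y\geqslant(n-1+u)T$. Apply Corollary \ref{range} with $u=\alpha_2$ and $u=1-\alpha_1$.
\end{proof}

\section{The same argument under hybrid censoring}
\label{hybrid}

Under hybrid type-I censoring (Epstein, 1954), the test ends at $T^*=\min\{X_{r:n},T\}$, where $X_{r:n}$ is the $r$th smallest lifetime and $1\leqslant r\leqslant n$ is fixed. For $D\geqslant 1$, the MLE is
\[
\hat\theta_r=\frac{1}{\min\{D,r\}}\sum_{i=1}^n\min\{X_i,T^*\}.
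\]
Write $F_r(y;\theta|D\geqslant d)$ for its conditional CDF. BCI state the limit of this CDF as $\theta\uparrow\infty$ for $d=1$, on the basis of the exact expression of Childs et al.~(2003). We reduce the question to type-I censoring instead; see Cramer (2025) for a systematic treatment of such reductions.

Lemma \ref{minor} involves the estimator only on the event $\{D=d\}$. If $d<r$, then $\hat\theta_r=\hat\theta$ on this event, so \eqref{sandwich} and Theorem \ref{limits}(b) hold unchanged for $F_r$. If $d=r=1$, then $\hat\theta_1=n\{\hat\theta-(n-1)T\}$ on this event, so they hold with $H$ replaced by the CDF of $n\{Z-(n-1)T\}=nTU_1$. In particular, for $u\in(0,1)$,
\[
\lim_{\theta\uparrow\infty}F_r((n-1+u)T;\theta|D\geqslant1)=u\quad(r>1),\qquad
\lim_{\theta\uparrow\infty}F_1(nuT;\theta|D\geqslant1)=u.
\]
These are the two limits given by BCI.

\section{Discussion}
\label{discussion}

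The proof of Theorem \ref{limits} is short because a lower bound on the probabilities of all events is, through complements, also an upper bound. The outcomes with more than $d$ failures therefore never have to be analyzed. The argument is quantitative as well, since \eqref{sandwich} gives
\[
\sup_y\,\bigl|F(y;\theta|D\geqslant d)-H(y)\bigr|\leqslant1-e^{-nT/\theta}\leqslant nT/\theta
\]
for every $d$ and $\theta$.

BCI suggest that the nominal coverage cannot be reconciled with a finite expected width. Lemma \ref{minor} confirms this for every interval based on $\hat\theta$, by an argument of the kind used by Gleser and Hwang (1987). Let $R$ be a Borel function with values in $[0,\infty]$ such that $\P_\theta\{R(\hat\theta)\geqslant\theta\,|\,D\geqslant d\}\geqslant1-\alpha$ for all $\theta$. The lemma gives $e^{-nT/\theta}\,\P\{R(Z)<\theta\}\leqslant\alpha$, and letting $\theta\uparrow\infty$ shows that $\P\{R(Z)=\infty\}\geqslant1-\alpha$. A second use of the lemma yields
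\[
\P_\theta\{R(\hat\theta)=\infty\,|\,D\geqslant d\}\geqslant(1-\alpha)\,e^{-nT/\theta}>0\qquad\text{for all }\theta>0.
\]
Thus every conditionally valid upper confidence limit based on $\hat\theta$ is infinite with positive probability, whether or not it comes from pivoting the CDF.

\section*{References}

\begin{description}\setlength{\itemsep}{-.5ex}
\item Balakrishnan, N., Brain, C., Mi, J.~(2002). Stochastic order and MLE of the mean of the exponential distribution, {\it Methodology and Computing in Applied Probability}, 4, 83--93.
\item Balakrishnan, N., Cramer, E., Iliopoulos, G.~(2014). On the method of pivoting the CDF for exact confidence intervals with illustration for exponential mean under life-test with time constraints, arXiv:1402.2094.
\item Balakrishnan, N., Iliopoulos, G.~(2009). Stochastic monotonicity of the MLE of exponential mean under different censoring schemes, {\it Annals of the Institute of Statistical Mathematics}, 61, 753--772.
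\item Barlow, R.E., Madansky, A., Proschan, F., Scheuer, E.~(1968). Statistical estimation procedures for the ``burn-in'' process, {\it Technometrics}, 10, 51--62.
\item Bartholomew, D.J.~(1963). The sampling distribution of an estimate arising in life testing, {\it Technometrics}, 5, 361--374.
\item Casella, G., Berger, R.L.~(2002). {\it Statistical Inference}, Second edition, Duxbury Press.
\item Childs, A., Chandrasekar, B., Balakrishnan, N., Kundu, D.~(2003). Exact likelihood inference based on Type-I and Type-II hybrid censored samples from the exponential distribution, {\it Annals of the Institute of Statistical Mathematics}, 55, 319--330.
\item Clopper, C.J., Pearson, E.S.~(1934). The use of confidence or fiducial limits illustrated in the case of the binomial, {\it Biometrika}, 26, 404--413.
\item Cramer, E.~(2025). Structure of hybrid censoring schemes and its implications, {\it Metrika}, 88, 393--417.
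\item Cramer, E., Balakrishnan, N.~(2013). On some exact distributional results based on Type-I progressively hybrid censored data from exponential distributions, {\it Statistical Methodology}, 10, 128--150.
\item Epstein, B.~(1954). Truncated life tests in the exponential case, {\it Annals of Mathematical Statistics}, 25, 555--564.
\item Gleser, L.J., Hwang, J.T.~(1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models, {\it Annals of Statistics}, 15, 1351--1362.
\item G\'orny, J., Cramer, E.~(2019). A volume based approach to establish B-spline based expressions for density functions and its application to progressive hybrid censoring, {\it Journal of the Korean Statistical Society}, 48, 340--355.
\item Hall, P.~(1927). The distribution of means for samples of size $N$ drawn from a population in which the variate takes values between 0 and 1, all such values being equally probable, {\it Biometrika}, 19, 240--245.
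\item Irwin, J.O.~(1927). On the frequency distribution of the means of samples from a population having any law of frequency with finite moments, with special reference to Pearson's Type II, {\it Biometrika}, 19, 225--239.
\item Shao, J.~(2003). {\it Mathematical Statistics}, Second edition, Springer, New York.
\end{description}

\end{document}
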